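\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{Limits of Adaptive Data-Driven Control for Slowly Time-Varying Linear Systems with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how small a set can be made attractive by feedback when a linear system drifts slowly and is subject to worst-case noise of norm at most one.
The $n\times n$ state matrix stays within distance $\alpha$ of a nominal matrix and moves by at most $\beta$ per step, both in the spectral norm.
For $\alpha<1$ and $\beta\geq e^{-(1-\alpha)^2n/32}$, we prove that no deterministic causal controller has an ultimate bound below $(1-e^{-(1-\alpha)^3n/6})/(1-\alpha)$.
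If the input matrix is known and has rank $n$, a static gain attains $1/(1-\alpha)$, whereas the optimum for $\beta=0$ is $1$.
Thus, for fixed $\alpha<1$ and large $n$, an exponentially slow drift removes almost the entire benefit of online data for this bound.
For such fully actuated systems, we also determine the optimal ultimate bound up to constant factors.
For $\alpha\leq 1$ and $0<\beta\leq c/(n\ln(2n))$, with an absolute constant $c$, its order is $\min\{1/(1-\alpha),\,n^{1/3},\,1+\sqrt{n/\ln(1/\beta)}\}$.
For fixed $\alpha>1$ and $0<\beta\leq c_\alpha n^{-2}$, its order is $1+\sqrt{n/\ln(1/\beta)}$.
\end{abstract}
\begin{IEEEkeywords}
Adaptive control, Data-driven control, Linear time-varying (LTV) systems, Fundamental limitations, Invariant sets.
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}
Under bounded process noise, a controller can only steer the state to a neighborhood of the origin.
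The size of this neighborhood decides which state constraints can be maintained in the long run.
Model uncertainty enlarges it, and one purpose of collecting data online is to undo this enlargement.
For a fully actuated time-invariant system, classical projection estimators with a dead zone \cite{goodwin} achieve this completely.
One might expect that nearly the same holds if the system varies slowly enough.

Many adaptive schemes are available for linear time-varying (LTV) systems.
They rely on set-membership estimation \cite{tanaskovic}, data-based matrix inequalities \cite{liu}, convex body chasing \cite{yu}, or least mean squares \cite{bartos}.
Xie, Berberich and Allg\"ower \cite{xie} recently proposed an adaptive min-max model predictive control (MPC) scheme that uses a prior uncertainty set, bounds on the variation of the system matrices, and online input-state data.
With process noise, their closed loop converges to a robust positive invariant (RPI) set \cite[Theorem~5]{xie}.
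This set is computed from the prior alone.
It depends neither on the data nor on the rate of variation.
We ask how much smaller it could be made by any other use of the data.

Several limitations of adaptation are known.
Without excitation, adaptive loops can burst \cite{anderson}.
Closest to our question is the work of Tsakalis \cite{tsakalis96,tsakalis97}, who used bursts to bound from below the worst-case performance of a wide class of estimators under small perturbations and insufficient excitation.
Feuer and Goodwin \cite{feuer} argued that meaningful limits must account for noise and time variation.
For time-invariant systems, Chen and Hazan \cite{chen} proved that the initial transient can be exponentially large in the dimension, and Ho \cite{ho} found the exact minimax peak in the scalar case.
Worst-case identification can require exponentially many samples \cite{dahleh,poolla}, and the conflict between identification time and drift was studied in \cite{zames}.
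Noise limits for finite stabilization experiments are given in \cite{peregudin}.
To our knowledge, the best \emph{ultimate} bound under drift, over all controllers including those that excite the system on purpose, has not been determined.

In this paper, we prove lower bounds on this quantity for every nominal system and every deterministic causal controller, under norm bounds on the uncertainty, the drift and the noise.
For slowly varying, fully actuated systems with a known input matrix, we construct controllers that match them up to constant factors.
Let $n$ be the state dimension, $\alpha<1$ the radius of the prior set, and $\beta>0$ the drift per step.
A static gain then has the ultimate bound $1/(1-\alpha)$.
If this number is much smaller than both $n^{1/3}$ and $\sqrt{n/\ln(1/\beta)}$, no controller improves on it by more than a factor close to one.
If it is much larger than $n^{1/3}$ or $1+\sqrt{n/\ln(1/\beta)}$, then the smaller of these two gives the optimal order.
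Controllers that steer the state to the origin whenever the noise stops, such as the scheme in \cite{xie}, can miss the optimum by a factor of order at least $n^{2/3}$.
We also treat $\alpha\geq 1$, where no static gain stabilizes the whole prior set.

Section~\ref{sec:2} defines the problem.
The lower bounds are derived in Section~\ref{sec:3}, and the matching controllers in Section~\ref{sec:4}.
Section~\ref{sec:5} combines both, and Section~\ref{sec:6} lists open questions.

\textbf{Notations:} We write $\mathbb{N}=\{0,1,\ldots\}$ and $\mathbb{I}_{[a,b]}=\mathbb{N}\cap[a,b]$.
The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the $i$-th coordinate vector.
We use $1/0=\infty$ and $\sigma_k(a)=\sum_{i=0}^k a^i$.
From $a\leq e^{-(1-a)}$ and $1-e^{-s}\geq\frac12\min\{1,s\}$ for $s\geq0$, it follows that
\begin{equation}\label{sigma}
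\sigma_k(a)\geq \tfrac12\min\left\{k+1,\tfrac{1}{1-a}\right\},\quad 0<a\leq 1.
\end{equation}

\section{Problem Setup}\label{sec:2}
The system of interest is
\begin{equation}\label{system}
x_{t+1}=(\bar A+D_t)x_t+\bar Bu_t+\omega_t,
\end{equation}
with measured state $x_t\in\mathbb{R}^n$ and input $u_t\in\mathbb{R}^m$.
The matrices $\bar A,\bar B$ and the constants $\alpha>0$, $\beta\geq0$ below are known.
The matrices $D_t$ and the noise $\omega_t$ are unknown.

\begin{assum}\label{as1}\upshape
$\|D_t\|\leq\alpha$ for all $t\in\mathbb{N}$.
\end{assum}
\begin{assum}\label{as2}\upshape
$\|D_{t+1}-D_t\|\leq\beta$ for all $t\in\mathbb{N}$.
\end{assum}
\begin{assum}\label{as3}\upshape
$\|\omega_t\|\leq1$ for all $t\in\mathbb{N}$.
\end{assum}

\begin{remark}\upshape
These are Assumptions~1--3 of \cite{xie} for a norm-ball prior, Lipschitz continuous dynamics, and the noise weight $G=I$.
In \cite{xie}, the input matrix is uncertain as well, and constraints are imposed.
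Both make the control task harder, so our lower bounds also hold in that setting.
\end{remark}

A \emph{scenario} is a sequence $(D_t,\omega_t)_{t\in\mathbb{N}}$ that satisfies Assumptions~\ref{as1}--\ref{as3}.
A \emph{controller} $\pi$ is any sequence of maps $u_t=\pi_t(x_0,\ldots,x_t)$.
We fix an arbitrary $x_0$, on which none of the results depends, and define
\[
R(\pi)=\sup_{\text{scenarios}}\ \limsup_{t\to\infty}\|x_t\|,\qquad R^\star=\inf_\pi R(\pi).
\]
A set that attracts the closed-loop state in every scenario cannot lie in a ball of radius less than $R^\star$ around the origin.
In particular, this applies to attractive RPI sets.

It is convenient to write \eqref{system} as
\begin{equation}\label{split}
\begin{gathered}
x_{t+1}=v_t+y_t,\\
v_t=\bar Ax_t+\bar Bu_t,\qquad y_t=D_tx_t+\omega_t.
\end{gathered}
\end{equation}
The vector $v_t$ is determined by $x_0,\ldots,x_t$, and $y_t$ becomes known at time $t+1$.
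We call the system \emph{fully actuated} if $\bar B$ has rank $n$.
In this case, the controller can assign any value to $v_t$.
The choice $v_t=0$ is a static state feedback with $\|x_{t+1}\|\leq\alpha\|x_t\|+1$.
Hence, for fully actuated systems,
\begin{equation}\label{static}
R^\star\leq\frac{1}{1-\alpha}\quad\text{if }\alpha<1.
\end{equation}

The next example previews the effect of a very slow drift.

\begin{myexm}\upshape
Take a fully actuated system with $n=200$ and $\alpha=1/2$.
The static gain has the ultimate bound $2$.
For $\beta=0$, online data reduce it to $R^\star=1$, see Theorem~\ref{thm3}.
For $\beta=10^{-10}$, Theorem~\ref{thm1}~(ii) with $a=1/2$ and $k=6$ gives $R^\star\geq 2-2^{-6}>1.98$.
\end{myexm}

\section{Lower Bounds on the Ultimate Bound}\label{sec:3}
In this section, $\beta>0$ and the pair $(\bar A,\bar B)$ is arbitrary.
Section~\ref{sec:3.1} explains how the noise can conceal a change of the dynamics.
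Section~\ref{sec:3.2} uses a concealed change to produce a large state.

\subsection{Hiding the Variation in the Noise}\label{sec:3.1}
A scenario is \emph{quiet} if $D_t=0$ and $\omega_t=0$ for all large $t$.
Fix a controller and a quiet scenario, and denote its state trajectory by $\xi_t$.
Let $D_t=0$ and $\omega_t=0$ for $t\geq t_0$, and let $\tau>t_0$.
We say that a matrix $D$ \emph{can be hidden} if
\begin{equation}\label{hide}
\begin{gathered}
\|D\|\leq\min\{\alpha,\beta(\tau-t_0)\},\\
\|D\xi_t\|\leq1\quad\forall t\in\mathbb{I}_{[t_0,\tau-1]}.
\end{gathered}
\end{equation}
For such a matrix, we modify the scenario by setting
\[
D_t=\frac{t-t_0}{\tau-t_0}D,\quad \omega_t=-D_t\xi_t,\quad t\in\mathbb{I}_{[t_0,\tau-1]},
\]
and $D_t=D$ for $t\geq\tau$.
By \eqref{hide}, the result is a scenario for any admissible noise from time $\tau$ on.
Induction on $t$ gives $y_t=0$ on $\mathbb{I}_{[t_0,\tau-1]}$ and $x_t=\xi_t$ for $t\leq\tau$.
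Thus, the data up to time $\tau$ do not depend on $D$.

The following lemma turns single excursions into a lower bound on $R(\pi)$.

\begin{mylem}\label{lem1}\upshape
Let $\pi$ be a controller and $\rho>0$.
Suppose that, for every quiet scenario and every $t_1\in\mathbb{N}$, some scenario coincides with it up to time $t_1$ and satisfies $\|x_s\|\geq\rho$ for some $s>t_1$.
Then, $R(\pi)\geq\rho$.
\end{mylem}
\begin{proof}
The new scenario can be taken quiet: after time $s$, set $\omega_t=0$ and move $D_t$ to zero along a line segment in steps of norm at most $\beta$.
Start from the zero scenario and apply the hypothesis repeatedly, each time with $t_1$ equal to the previous $s$.
Every pair $(D_t,\omega_t)$ is changed only finitely often, so there is a limit sequence, and it satisfies Assumptions~\ref{as1}--\ref{as3}.
By causality, its trajectory satisfies $\|x_s\|\geq\rho$ for infinitely many $s$.
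\end{proof}

\subsection{Bounds for Arbitrary Controllers}\label{sec:3.2}
We call a controller \emph{regulating} if $x_t\to0$ in every quiet scenario.
The next theorem gives two bounds for all controllers and a stronger one for regulating controllers.

\begin{mythm}\label{thm1}\upshape
Let $\beta>0$. Then,
\begin{enumerate}[(i)]
\item $R^\star\geq1+\min\{\alpha,1\}$;
\item for every $a\in(0,\alpha]$ and $k\in\mathbb{I}_{[0,n/4]}$, with $N=\lceil a/\beta\rceil$,
\begin{equation}\label{lower}
R^\star\geq\min\left\{\sigma_k(a),\ \frac1a\sqrt{\frac{n}{3k+8\ln N}}\right\};
\end{equation}
\item if $n\geq2$, every regulating controller $\pi$ satisfies $R(\pi)\geq\sigma_{\lfloor n/2\rfloor-1}(\alpha)$.
\end{enumerate}
\end{mythm}
\begin{proof}
Fix a controller $\pi$ with $R(\pi)<\infty$, a quiet scenario with trajectory $\xi_t$, and $t_1\in\mathbb{N}$.
We always take $t_0>t_1$ so large that $D_t=0$ and $\omega_t=0$ for $t\geq t_0$.
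In each case, we verify the hypothesis of Lemma~\ref{lem1}.
Part~I proves (i).
Part~II constructs a burst of length $k+1$ and proves (iii).
Part~III shows how to hide this burst from an arbitrary controller, which proves (ii).

\textbf{Part I:}
Let $a=\min\{\alpha,1\}$ and $\delta\in(0,1)$.
Choose $t_0$ such that $\mu=\sup_{t\geq t_0}\|\xi_t\|$ exceeds $\limsup_t\|\xi_t\|$ by less than $\delta$.
Then, there is $\tau\geq t_0+a/\beta$ with $\|\xi_{\tau+1}\|\geq\mu-\delta$.
With $d=\min\{a,1/\mu\}$, both $D=dI$ and $D=-dI$ can be hidden.
In both cases, $v_\tau=\xi_{\tau+1}$.

Let $z$ be a unit vector with $z^\top\xi_{\tau+1}=\|\xi_{\tau+1}\|$, and set $\omega_\tau=(1-d\mu)z-D\xi_\tau$.
Then, $\|\omega_\tau\|\leq1$, and the state $x_{\tau+1}=\xi_{\tau+1}+(1-d\mu)z$ does not depend on the sign of $D$.
Hence, neither does $v_{\tau+1}$.
We choose the sign such that $\|v_{\tau+1}+Dx_{\tau+1}\|\geq d\|x_{\tau+1}\|$, and we take for $\omega_{\tau+1}$ a unit vector aligned with $v_{\tau+1}+Dx_{\tau+1}$.
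This yields
\[
\|x_{\tau+2}\|\geq1+d\big(1+(1-d)\mu\big)-\delta.
\]
The middle term is at least $a$ if $d=a$, and it equals $1$ if $d=1/\mu$.
Lemma~\ref{lem1} gives $R(\pi)\geq1+a-\delta$, and (i) follows.

\textbf{Part II:}
Let $a\in(0,\alpha]$, $2k+2\leq n$, $N=\lceil a/\beta\rceil$ and $\tau=t_0+N$.
Put $x_t=\xi_t$ for $t\leq\tau$.
We first define further states and then exhibit a scenario that generates them.

For $j=0,\ldots,k$, suppose that $x_0,\ldots,x_{\tau+j}$ and $z_1,\ldots,z_j$ are defined.
The controller then determines $v_{\tau+j}$.
The subspace
\[
W_j=\{z_1,\ldots,z_j,x_\tau,\ldots,x_{\tau+j}\}^\perp
\]
has dimension at least $n-2j-1\geq1$.
We select a unit vector $z_{j+1}\in W_j$, change its sign if necessary so that $z_{j+1}^\top v_{\tau+j}\geq0$, and define
\begin{equation}\label{chain}
x_{\tau+j+1}=v_{\tau+j}+a\sum_{l=1}^{j}z_{l+1}z_l^\top x_{\tau+j}+z_{j+1}.
\end{equation}
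The vectors $z_1,\ldots,z_{k+1}$ are orthonormal.
Therefore,
\begin{equation}\label{D}
D=a\sum_{l=1}^kz_{l+1}z_l^\top
\end{equation}
satisfies $\|D\|\leq a$.
Since $z_l\perp x_{\tau+j}$ for $l>j$, the middle term of \eqref{chain} equals $Dx_{\tau+j}$.
Consequently, if $D$ can be hidden, the states \eqref{chain} are generated by the scenario of Section~\ref{sec:3.1} with $\omega_{\tau+j}=z_{j+1}$.

Let $h_j=z_j^\top x_{\tau+j}$.
Multiplying \eqref{chain} by $z_{j+1}^\top$ gives $h_1\geq1$ and $h_{j+1}\geq ah_j+1$.
Hence,
\begin{equation}\label{burst}
\|x_{\tau+k+1}\|\geq h_{k+1}\geq\sigma_k(a).
\end{equation}

If $\pi$ is regulating, we take $a=\alpha$, $k=\lfloor n/2\rfloor-1$, and $t_0$ so large that $\|\xi_t\|\leq1/\alpha$ for $t\geq t_0$.
Then, $D$ can be hidden however the $z_j$ are selected.
Lemma~\ref{lem1} and \eqref{burst} prove (iii).

\textbf{Part III:}
For $k=0$, statement (ii) follows from (i).
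Let $1\leq k\leq n/4$, so that $2k+2\leq n$.
Denote the right-hand side of \eqref{lower} by $\rho$ and assume, for a contradiction, that $R(\pi)<\rho$.
Then, $t_0$ can be chosen such that $\|\xi_t\|\leq\rho$ for $t\geq t_0$.
With $\lambda=n/(8\rho^2)$, define
\[
\Phi_j=\sum_{t=t_0}^{\tau-1}\exp\Big(\lambda\sum_{l=1}^j(z_l^\top\xi_t)^2\Big),\qquad\Phi_0=N.
\]
In Part~II, we select $z_{j+1}$ as a minimizer of $\Phi_{j+1}$ on the unit sphere of $W_j$.
A change of sign does not affect $\Phi_{j+1}$.

Let $j\leq k-1$, so that $n_j=\dim W_j\geq n/2$.
Let $g$ be a standard Gaussian vector in $W_j$ and $z=g/\|g\|$.
Since $\|g\|$ is independent of $z$ and $\mathbb{E}\|g\|^2=n_j$, Jensen's inequality gives, for $t\geq t_0$,
\[
\mathbb{E}\,e^{\lambda(z^\top\xi_t)^2}
\leq\mathbb{E}\,e^{\lambda(g^\top\xi_t)^2/n_j}
\leq\Big(1-\frac{2\lambda\rho^2}{n_j}\Big)^{-\frac12}\leq\sqrt2.
\]
A minimum does not exceed an average, so $\Phi_{j+1}\leq\sqrt2\,\Phi_j$.
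Thus, each summand of $\Phi_k$ is at most $2^{k/2}N$.
Taking logarithms and using \eqref{D}, we obtain for $t\in\mathbb{I}_{[t_0,\tau-1]}$
\[
\|D\xi_t\|^2=a^2\sum_{l=1}^k(z_l^\top\xi_t)^2\leq\frac{a^2\rho^2}{n}(3k+8\ln N)\leq1.
\]
Hence, $D$ can be hidden.
Since $\sigma_k(a)\geq\rho$, Lemma~\ref{lem1} and \eqref{burst} give $R(\pi)\geq\rho$, a contradiction.
\end{proof}

\begin{remark}\upshape
Building up a parameter error while the system is not excited is the classical bursting mechanism \cite{anderson,tsakalis96,tsakalis97}.
The last two steps of Part~I adapt the scalar attack in \cite{ho}.
Defining a matrix along the trajectory, one orthogonal direction at a time, follows \cite{chen}.
The fact that any $N$ unit vectors have inner products of order at most $\sqrt{\ln(2N)/n}$ with some direction is well known, see \cite{barany,carl} for sharp versions.
What Part~III adds is that the controller may excite the system, and that a whole chain of directions is hidden from it.
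This has the cost $3k$ in \eqref{lower}, which is the origin of the exponent $1/3$ below.
\end{remark}

We now compare Theorem~\ref{thm1} with the static bound \eqref{static}.

\begin{mycor}\label{cor1}\upshape
If $\alpha<1$ and $\beta\geq e^{-(1-\alpha)^2n/32}$, then
\[
R^\star\geq\frac{1-e^{-(1-\alpha)^3n/6}}{1-\alpha}.
\]
\end{mycor}
\begin{proof}
Let $\kappa=(1-\alpha)^2n$ and $k=\lfloor\kappa/6\rfloor$.
Since $\alpha^{k+1}\leq e^{-(1-\alpha)\kappa/6}$, it suffices to show $R^\star\geq\sigma_k(\alpha)$.
For $k\leq1$, this follows from Theorem~\ref{thm1}~(i).
Otherwise, $\kappa\geq12$, and $N=\lceil\alpha/\beta\rceil\leq\max\{2,\beta^{-2}\}$ gives $8\ln N\leq\kappa/2$.
Hence, $3k+8\ln N\leq\kappa$.
With $a=\alpha$, the second term in \eqref{lower} is then at least $1/(1-\alpha)\geq\sigma_k(\alpha)$.
\end{proof}

\begin{remark}\upshape
Corollary~\ref{cor1} gives instances of the setting in \cite{xie} on which adaptation cannot noticeably beat a static gain.
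Let $\bar A=0$ and $\alpha<1$.
The feedback $u_t=0$ makes the ball of radius $1/(1-\alpha)$ RPI and attractive, even if the input matrix is uncertain.
For fixed $\alpha$ and $\beta$ in the stated range, no controller reduces this radius by more than a fraction that is exponentially small in $n$.
Like the guarantees in \cite{xie}, this is a worst-case statement.
It does not address random noise or probabilistic guarantees for randomized controllers.
\end{remark}

\section{Adaptive Control Scheme with Probing}\label{sec:4}
In this section, the system is fully actuated, we treat $v_t$ as the input, and we write $\bar\alpha=\max\{1,\alpha\}$.
The scheme repeatedly moves the state in a prescribed direction, records the response, and steers the state back.
Section~\ref{sec:4.1} describes how the state is steered back.
Section~\ref{sec:4.2} adds the probes, and Section~\ref{sec:4.3} derives the ultimate bounds.
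We make no attempt to optimize constants.

\subsection{Recovery Using Online Data}\label{sec:4.1}
The controller stores an estimate $\hat D$ and a radius $r$, which is either an integer $r\geq8$ or $r=\infty$.
A finite radius is used only if $\alpha\leq1$.

A \emph{recovery step} is defined for $\|x_t\|>8$.
Let $\hat y_t$ be the projection of $\hat Dx_t$ onto the ball of radius $\alpha\|x_t\|+1$ around the origin.
The controller applies
\begin{equation}\label{recovery}
v_t=-\eta_t\hat y_t,\qquad
\eta_t=\begin{cases}1,&\|x_t\|\leq r,\\ 4/\|x_t\|,&\|x_t\|>r.\end{cases}
\end{equation}
It then computes the prediction error $\varepsilon_t=y_t-\hat Dx_t$.
The step is a \emph{hit} if $\|\varepsilon_t\|\leq\|x_t\|/2$, and a \emph{miss} otherwise.
Only after a miss, the estimate is updated by
\begin{equation}\label{update}
\hat D\leftarrow\hat D+\frac{\varepsilon_tx_t^\top}{2\|x_t\|^2}.
\end{equation}
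This is a normalized gradient step with a dead zone, and part (i) of the next lemma is the usual argument for it \cite{goodwin}.
The reduced gain in \eqref{recovery} ensures that, outside the radius $r$, a miss increases the state only additively.

To count steps, we use the nondecreasing function
\[
\psi(s)=\log_2\max\big\{1,\tfrac14\min\{s,r\}\big\}+\max\{0,\lceil s-r\rceil\},
\]
whose last term is zero for $r=\infty$.
We set $J=2r+3$ if $r<\infty$, and $J=\log_2(6\bar\alpha)$ if $r=\infty$.

\begin{mylem}\label{lem2}\upshape
Recovery steps have the following properties.
\begin{enumerate}[(i)]
\item Consider a time interval in which the estimate starts at $\hat D$ and is changed only by \eqref{update}.
If a matrix $D^\circ$ satisfies $\|D_t-D^\circ\|\leq1/8$ throughout the interval, then at most $16\|\hat D-D^\circ\|_F^2$ misses occur in it.
\item A hit decreases $\|x_t\|$, and it decreases $\psi(\|x_t\|)$ by at least $1$.
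\item A miss increases $\psi(\|x_t\|)$ by at most $J-1$.
If $r<\infty$, it leads to $\|x_{t+1}\|\leq\max\{3r,\|x_t\|+6\}$.
\end{enumerate}
\end{mylem}
\begin{proof}
Write $s=\|x_t\|>8$.
At a miss, $\zeta=y_t-D^\circ x_t$ satisfies $\|\zeta\|\leq s/8+1\leq s/4\leq\|\varepsilon_t\|/2$.
Since $(\hat D-D^\circ)x_t=\zeta-\varepsilon_t$, the update changes $\|\hat D-D^\circ\|_F^2$ by
\[
\frac{\varepsilon_t^\top(\zeta-\varepsilon_t)}{s^2}+\frac{\|\varepsilon_t\|^2}{4s^2}
\leq-\frac{\|\varepsilon_t\|^2}{4s^2}\leq-\frac1{16}.
\]
This proves (i).

Both $y_t$ and $\hat y_t$ lie in the ball of radius $\alpha s+1$.
In particular, $\|y_t-\hat y_t\|\leq\|\varepsilon_t\|$.

\textbf{Case I ($s\leq r$):}
Here, $x_{t+1}=y_t-\hat y_t$.
A hit gives $\|x_{t+1}\|\leq s/2$, and $\psi(s/2)=\psi(s)-1$.
A miss gives $\|x_{t+1}\|\leq2(\alpha s+1)\leq3\bar\alpha s$.
Thus, $\psi$ increases by at most $\log_2(3\bar\alpha)$ if $r=\infty$, and by at most $\log_23+2r$ if $r<\infty$.

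\textbf{Case II ($s>r$):}
Here, $\alpha\leq1$ and $\eta_t=4/s<1$.
At a hit, $x_{t+1}=(1-\eta_t)y_t+\eta_t(y_t-\hat y_t)$ gives
\[
\|x_{t+1}\|\leq(1-\eta_t)(s+1)+\eta_ts/2\leq s-1,
\]
and $\psi(s-1)\leq\psi(s)-1$.
At a miss, $\|x_{t+1}\|\leq(1+\eta_t)(s+1)\leq s+6$, so $\psi$ increases by at most $6\leq J-1$.
\end{proof}

\subsection{Probing Cycles}\label{sec:4.2}
A \emph{cycle} is one run of Algorithm~\ref{alg1}.
It starts from a state of norm at most $8$.
It uses probes $q_1,\ldots,q_{N_q}$ of a common norm $p\geq18\bar\alpha$, and a radius $r\in\{2p,\infty\}$.

\begin{algorithm}[htb]
\caption{Probing Cycle.}\label{alg1}
\begin{algorithmic}[1]
\For{$i=1,\ldots,N_q$}
\State Apply $v_t=q_i$, increase $t$ by one, and set $s_i=t$
\While{$\|x_t\|>8$}
\State Perform a recovery step and increase $t$ by one
\EndWhile
\EndFor
\State Return $y_{s_1},\ldots,y_{s_{N_q}}$
\end{algorithmic}
\end{algorithm}

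By \eqref{split}, we have $\|x_{s_i}-q_i\|\leq8\alpha+1\leq9\bar\alpha$.
Therefore,
\begin{equation}\label{probe}
9\leq\|x_{s_i}\|\leq2p,\qquad\|y_{s_i}-D_{s_i}q_i\|\leq10\bar\alpha^2.
\end{equation}
In particular, each probe is followed by at least one recovery step, so $y_{s_i}$ is known when the cycle ends.

The complete scheme has an integer parameter $T$.
In a \emph{start-up phase}, it performs recovery steps until $\|x_t\|\leq8$, and it resets $\hat D$ to zero at the times $0,T,2T,\ldots$ within this phase.
Afterwards, it runs one cycle after another.
The first cycle starts with $\hat D=0$.
Each later cycle starts with an estimate computed from the data returned by the preceding one.

The next lemma bounds the duration of a cycle and the states within it.

\begin{mylem}\label{lem3}\upshape
The scheme has the following properties.
\begin{enumerate}[(i)]
\item If $\beta T\leq1/8$ and $T>16\alpha^2nJ$, the start-up phase ends after finitely many steps.
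\item Let a cycle start at time $t_0$ with the estimate $\hat D$.
Suppose that there are $D^\circ$ and $K\geq0$ with
\begin{equation}\label{cycle}
\begin{gathered}
16\|\hat D-D^\circ\|_F^2\leq K,\qquad N_q\log_2p+JK<T,\\
\|D_t-D^\circ\|\leq1/8\quad\forall t\in\mathbb{I}_{[t_0,t_0+T]}.
\end{gathered}
\end{equation}
Then, the cycle takes fewer than $T$ steps.
Its states satisfy $\|x_t\|\leq2p$ if $K=0$, and $\|x_t\|\leq6p+6K$ if $r=2p$.
\end{enumerate}
\end{mylem}
\begin{proof}
Consider $T$ consecutive start-up steps that begin with a reset at time $t_0$.
Lemma~\ref{lem2}~(i) with $D^\circ=D_{t_0}$ and $\|D_{t_0}\|_F^2\leq\alpha^2n$ shows that they contain at most $16\alpha^2n$ misses.
Hence, they decrease $\psi$ by at least $T-16\alpha^2nJ>0$.
Since $\psi\geq0$, this can happen only finitely often, which proves (i).

For (ii), consider the first $T'\leq T$ steps of the cycle.
By Lemma~\ref{lem2}~(i), at most $K$ of them are misses.
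After each probe, \eqref{probe} gives $\psi\leq\psi(2p)=\log_2p-1$.
Since $\psi\geq0$, the number of hits is at most $N_q(\log_2p-1)+(J-1)K$.
Adding the probes and the misses yields $T'\leq N_q\log_2p+JK<T$.
Thus, the cycle cannot last $T$ steps.
The bounds on the state follow from \eqref{probe} and Lemma~\ref{lem2}~(ii), (iii).
\end{proof}

Different columns of $D_t$ are probed at different times.
The following lemma shows that this costs no dimension factor in the spectral norm.

\begin{mylem}\label{lem4}\upshape
Let $P_1,\ldots,P_b$ be the orthogonal projectors associated with a partition of the $n$ coordinates.
For $\theta_1,\ldots,\theta_b\in\mathbb{I}_{[t_0,t]}$,
\[
\Big\|D_t-\sum_{j=1}^bD_{\theta_j}P_j\Big\|\leq\beta(t-t_0).
\]
\end{mylem}
\begin{proof}
The matrix equals $\sum_{l=t_0}^{t-1}(D_{l+1}-D_l)\sum_{j:\theta_j\leq l}P_j$, and each inner sum is an orthogonal projector.
\end{proof}

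\subsection{Closed-loop Guarantees}\label{sec:4.3}
We now choose the probes in two ways.
The first choice leaves a few directions poorly known and limits the damage they can cause.
The second choice learns all directions.

\begin{mythm}\label{thm2}\upshape
Suppose that the system is fully actuated.
There are an absolute constant $c_1>0$ and a constant $c_2>0$ depending only on $\bar\alpha$ such that
\begin{enumerate}[(i)]
\item if $\alpha\leq1$ and $\beta\leq c_1/(n\ln(2n))$, then $R^\star\leq144\,n^{1/3}$;
\item if $\ell\in\mathbb{I}_{[1,n]}$ and $\beta\leq c_23^{-\ell}/(n\ln(2n))$, then $R^\star\leq1280\,\bar\alpha^2\sqrt{\lceil n/\ell\rceil}$.
\end{enumerate}
\end{mythm}
\begin{proof}
Part~I proves (i), and Part~II proves (ii).

\textbf{Part I:}
Let $\bar p=\lceil18n^{1/3}\rceil\leq19n^{1/3}$ and $T=\lceil n\log_2\bar p\rceil+1800n$.
We choose $c_1$ so small that $\beta T\leq1/16$.
The start-up phase uses $r=36$, so $J=75$, and it ends by Lemma~\ref{lem3}~(i).

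Cycle $j\in\mathbb{N}$ uses the amplitude $p_j=\min\{18\cdot2^j,\bar p\}$, the $n$ probes $q_i=p_je_i$, and $r=2p_j$.
It passes the estimate
\begin{equation}\label{estimate}
\hat D=\frac1{p_j}\begin{bmatrix}y_{s_1}&\cdots&y_{s_n}\end{bmatrix}
\end{equation}
to the next cycle.
We show by induction that \eqref{cycle} holds for cycle $j$ with $K_j=6400n/p_j^2$.
The condition on $T$ holds for all $j$, because $J=4p_j+3\leq5p_j$ gives $JK_j\leq32000n/18<1800n$.

For $j=0$, we take $D^\circ=D_{t_0}$ and use $16\|D_{t_0}\|_F^2\leq16n\leq K_0$.
Suppose now that \eqref{cycle} holds for cycle $j$, so that this cycle takes fewer than $T$ steps.
Let $D^\circ=\sum_{i=1}^nD_{s_i}e_ie_i^\top$, where $s_i$ are the times recorded in cycle $j$.
By \eqref{probe}, the estimate \eqref{estimate} satisfies
\begin{equation}\label{frob}
16\|\hat D-D^\circ\|_F^2\leq\frac{1600n}{p_j^2}\leq K_{j+1}.
\end{equation}
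By Lemma~\ref{lem4}, $\|D_t-D^\circ\|\leq2\beta T\leq1/8$ at the start of cycle $j+1$ and for $T$ further steps.
This completes the induction.

Once $p_j=\bar p$, inequality \eqref{frob} allows the value $K=1600n/\bar p^2\leq5n^{1/3}$ in all later cycles.
By Lemma~\ref{lem3}~(ii), their states satisfy $\|x_t\|\leq6\bar p+6K\leq144n^{1/3}$.

\textbf{Part II:}
We use the blockwise approximation of a ball from \cite{kochol}.
Partition the coordinates into $b=\lceil n/\ell\rceil$ blocks of size at most $\ell$, with projectors $P_1,\ldots,P_b$.
In the range of each $P_j$, take a maximal set of unit vectors with pairwise distances greater than $1$.
A volume comparison shows that it has at most $3^\ell$ elements.
By maximality, every unit vector in this range has inner product at least $1/2$ with one of them.

The probes are these vectors multiplied by $p=640\bar\alpha^2\sqrt b$, listed block after block.
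Thus, $N_q\leq n3^\ell$.
Let $I_j$ be the set of indices of the probes of block $j$.
Applying the inner product bound to a leading right singular vector gives
\begin{equation}\label{net}
\|E\|\leq\frac2p\max_{i\in I_j}\|Eq_i\|\quad\text{whenever }E=EP_j.
\end{equation}
We use $r=\infty$ throughout, and we let $T$ be the least integer greater than $n3^\ell\log_2p+16\bar\alpha^2nJ$.
We choose $c_2$ so small that $\beta T\leq1/96$.
By Lemma~\ref{lem3}, the start-up phase ends, and the first cycle takes fewer than $T$ steps.
For the latter, take $D^\circ=D_{t_0}$ and $K=16\bar\alpha^2n$.

At the end of a cycle, the controller sets $\hat D=\sum_jM_j$, where
\[
M_j\in\operatorname*{arg\,min}_{M=MP_j}\ \max_{i\in I_j}\|y_{s_i}-Mq_i\|.
\]
Suppose that this cycle took fewer than $T$ steps.
Let $\theta_j=\max_{i\in I_j}s_i$ and $T_j=\theta_j-\min_{i\in I_j}s_i$, so that $\sum_jT_j\leq T$.
By \eqref{probe}, the candidate $M=D_{\theta_j}P_j$ has an objective value of at most $10\bar\alpha^2+\beta T_jp$.
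The same then holds for $M_j$.
Hence, \eqref{net} shows that $E_j=M_j-D_{\theta_j}P_j$ satisfies
\[
\|E_j\|\leq40\bar\alpha^2/p+4\beta T_j.
\]
Since the $E_j$ act on mutually orthogonal subspaces,
\[
\Big\|\sum_jE_j\Big\|\leq\Big(\sum_j\|E_j\|^2\Big)^{\frac12}\leq\frac1{16}+4\beta T.
\]
Together with Lemma~\ref{lem4}, this gives $\|D_t-\hat D\|\leq1/16+6\beta T\leq1/8$ at the start of the next cycle and for $T$ further steps.
That cycle therefore satisfies \eqref{cycle} with $D^\circ=\hat D$ and $K=0$.
By induction, every cycle after the first takes fewer than $T$ steps and satisfies $\|x_t\|\leq2p$.
\end{proof}

\begin{remark}\upshape
Part~I explains the exponent $1/3$ from the side of the controller.
Probes of amplitude $p$ leave room for about $n/p^2$ misses.
With the full gain $\eta_t=1$, each miss could double the state.
With the reduced gain, each miss adds only a constant.
The state is then of order $p+n/p^2$, which is smallest for $p$ of order $n^{1/3}$.
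\end{remark}

\section{Order of the Optimal Ultimate Bound}\label{sec:5}
The next theorem combines the previous sections.
For $0<\beta<1$, we abbreviate
\[
\Lambda=1+\sqrt{\frac{n}{\ln(1/\beta)}}.
\]

\begin{mythm}\label{thm3}\upshape
Suppose that the system is fully actuated. Then,
\begin{enumerate}[(i)]
\item for $\beta=0$, we have $R^\star=1$;
\item there are absolute constants $c,C>0$ such that, for $\alpha\leq1$ and $0<\beta\leq c/(n\ln(2n))$,
\[
\frac19\leq\frac{R^\star}{\min\{1/(1-\alpha),\ n^{1/3},\ \Lambda\}}\leq C;
\]
\item for every $\alpha>1$, there are constants $c_\alpha,C_\alpha>0$ depending only on $\alpha$ such that, for $0<\beta\leq c_\alpha n^{-2}$,
\[
c_\alpha\Lambda\leq R^\star\leq C_\alpha\Lambda.
\]
\end{enumerate}
\end{mythm}
\begin{proof}
Part~I recalls the classical argument for (i).
Parts~II and~III prove the lower and upper bounds in (ii) and (iii).
We take $c$ and $c_\alpha$ so small that $\beta\leq1/3$.

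\textbf{Part I:}
A unit noise vector aligned with $v_t+D_tx_t$ shows $R^\star\geq1$.
For the converse, let $\hat D_0=0$ and $v_t=-\hat D_tx_t$.
Let $\hat D_{t+1}$ be the Frobenius projection of $\hat D_t$ onto $\{D:\|y_t-Dx_t\|\leq1\}$.
These closed convex sets contain the true matrix $D_0$.
Hence, $d_t=\|\hat D_{t+1}-\hat D_t\|_F$ satisfies $\sum_td_t^2\leq\|D_0\|_F^2$, and $d_t\to0$.
Since $\|x_{t+1}\|=\|y_t-\hat D_tx_t\|\leq1+d_t\|x_t\|$, we obtain $\limsup_t\|x_t\|\leq1$.

\textbf{Part II:}
We apply \eqref{lower} with $a=\alpha$.
For $\alpha\leq1$, let $k=\lfloor n^{1/3}/4\rfloor$.
Since $N\leq\beta^{-2}$, we have $3k+8\ln N\leq17\max\{n^{1/3},\ln(1/\beta)\}$.
Together with \eqref{sigma}, this yields
\[
R^\star\geq\tfrac18\min\{1/(1-\alpha),\ n^{1/3},\ \Lambda-1\}.
\]
As $R^\star\geq1$, the minimum in (ii) is at most $1+8R^\star\leq9R^\star$.

For $\alpha>1$, let $k=\lceil\ln n/\ln\alpha\rceil$, so that $\sigma_k(\alpha)\geq n\geq\Lambda-1$.
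Since $\ln(1/\beta)\geq\max\{1,\ln n\}$, the ratio $(3k+8\ln N)/\ln(1/\beta)$ is bounded in terms of $\alpha$.
If $k\leq n/4$, the lower bound in (iii) follows from \eqref{lower} and $R^\star\geq1$.
If $k>n/4$, then $n$, and hence $\Lambda$, is bounded in terms of $\alpha$, and $R^\star\geq1$ suffices.

\textbf{Part III:}
Let $\ell=\min\{n,\lceil\frac14\log_3(1/\beta)\rceil\}$.
Then, $3^\ell\leq3\beta^{-1/4}$ and $\lceil n/\ell\rceil\leq1+5n/\ln(1/\beta)\leq5\Lambda^2$.
Using $\ln(2n)\leq2\sqrt n$, we get
\[
\beta\,3^\ell n\ln(2n)\leq6(\beta n^2)^{3/4}.
\]
With $c_3=(c_2/6)^{4/3}$, Theorem~\ref{thm2}~(ii) therefore gives
\begin{equation}\label{upper}
R^\star\leq1280\sqrt5\,\bar\alpha^2\Lambda\quad\text{if }\beta\leq c_3n^{-2}.
\end{equation}
This proves the upper bound in (iii).

In case (ii), the constant $c_3$ is absolute.
We have $R^\star\leq1/(1-\alpha)$ by \eqref{static}, and $R^\star\leq144n^{1/3}$ by Theorem~\ref{thm2}~(i) with $c\leq c_1$.
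It remains to bound $R^\star$ by a multiple of $\Lambda$.
For $\beta\leq c_3n^{-2}$, this is \eqref{upper}.
Otherwise, $\ln(1/\beta)\leq2\ln n+\ln(1/c_3)\leq C'n^{1/3}$ with an absolute constant $C'$.
Then, $n^{1/3}\leq\sqrt{C'}\Lambda$, and the claim follows from $R^\star\leq144n^{1/3}$.
\end{proof}

\begin{remark}\upshape
Theorems~\ref{thm1}~(i) and~\ref{thm3}~(i) show that, for fully actuated systems, $R^\star$ is discontinuous at $\beta=0$ in every dimension.
To see the size of the jump, fix $\alpha$, let $\beta=n^{-3}$, and let $n\to\infty$.
For $\alpha<1$, Corollary~\ref{cor1} and \eqref{static} give $R^\star\to1/(1-\alpha)$.
For $\alpha=1$, the order of $R^\star$ is $n^{1/3}$.
For $\alpha>1$, it is $\sqrt{n/\ln n}$.
\end{remark}

\begin{remark}\label{range}\upshape
The range of $\beta$ in Theorem~\ref{thm3}~(ii) is optimal up to a logarithmic factor.
Let $\alpha=1$, $n\geq4$, $\beta\geq2/n$ and $k=\lfloor n/4\rfloor-1$.
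In Part~II of the proof of Theorem~\ref{thm1}, with $a=1$, we then have $N+2k+2\leq n$.
Thus, each $z_j$ can also be chosen orthogonal to $\xi_{t_0},\ldots,\xi_{\tau-1}$, and $D$ can be hidden.
This gives $R^\star\geq\lfloor n/4\rfloor$ instead of the order $n^{1/3}$.
\end{remark}

The last example shows a large improvement over the scheme in \cite{xie} within its own setting, including an uncertain input matrix and an input constraint.

\begin{myexm}\upshape
Let $n\geq2$, $\bar A=0$, $\bar B=78n^{1/3}I$, $\alpha=1-1/n$ and $0<\beta\leq c_1/(n\ln(2n))$.
Let the true input matrix satisfy $\|B_t-\bar B\|\leq\alpha$, and impose $\|u_t\|\leq1$.

Under the hypotheses of \cite[Theorem~5]{xie}, the proof of that theorem gives
\[
x_{t+1}^\top Px_{t+1}-x_t^\top Px_t\leq-x_t^\top Qx_t+c'\|\omega_t\|^2
\]
with fixed $P,Q\succ0$ and $c'>0$.
Hence, that scheme is regulating.
By Theorem~\ref{thm1}~(iii) and \eqref{sigma}, its ultimate bound is at least $\frac12\lfloor n/2\rfloor$, however small $\beta$ is.

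The controller of Theorem~\ref{thm2}~(i) always satisfies $\|v_t\|\leq2\bar p+1\leq39n^{1/3}$.
Apply it to the scaled state $x_t/2$ and double its output.
Then, $\|u_t\|\leq1$, so the total disturbance $\omega_t+(B_t-\bar B)u_t$ has norm at most $2$.
The scaled system thus satisfies Assumptions~\ref{as1}--\ref{as3}, and the ultimate bound is at most $288n^{1/3}$.
The ratio of the two bounds grows like $n^{2/3}$.
\end{myexm}

\section{Conclusion}\label{sec:6}
We have studied how far online data can shrink the set to which a slowly varying linear system converges under worst-case noise.
For fully actuated systems with a known input matrix, Theorem~\ref{thm3} determines the optimal radius up to constant factors in the stated ranges of the drift.
For a fixed prior radius $\alpha<1$ and high dimension, a static gain is almost optimal unless the drift is exponentially slow.
In that regime, the absence of data from the guarantee in \cite{xie} reflects a limit of every deterministic controller.
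Close to $\alpha=1$, a large improvement is possible, and attaining it can require excitation that continues when the noise stops.

Three questions are left open.
The lower bounds hold for underactuated systems, but we have no matching controller for them.
A logarithmic gap separates the range of $\beta$ in Theorem~\ref{thm3}~(ii) from that in Remark~\ref{range}.
Finally, the constants in Theorem~\ref{thm3}~(iii) depend on $\alpha$, so the case in which $\alpha$ decreases to one as $n$ grows is not determined.

\end{document}
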